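# Reading Order and the Stability of Bayesian Item Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** In distributed rating prediction, a content item can carry a profile that each reader refines before passing it on. We ask whether the order of the readers affects what the system can learn. We take the item profile to be a posterior over latent categories, and let each reader make an online EM step with it. For routes that are independent of content and have a strongly connected precedence graph, we obtain an exact criterion: the *last* reader of every group must obey Luce's choice axiom.

If the criterion holds and producers weight their updates accordingly, the algorithm descends a global potential. From a nearby start and with small steps, it then learns any latent category model with positive parameters, with high probability. If the criterion fails by any margin, the true profiles are linearly unstable on an open set of models with three ratings and at most $2n$ categories, where $n$ is the number of consumers. With two or more producers and $2n+1$ ratings, there is an open set of identifiable models on which the prediction error almost surely does not tend to zero, from any positive initial state. Forwarding between friends violates the criterion as soon as an item can reach two people who are not friends.

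## 1. INTRODUCTION

Isaacman, Ioannidis, Chaintreau and Martonosi [8] predict ratings in content streams by giving each producer a distribution over categories and each consumer a rating distribution for every category. They show that the mean dynamics of their algorithm reduce a global error under arbitrary delivery rates. The order of deliveries plays no role in this result.

Their deployed system has one more component. Every item carries its own profile, a belief about its category, which is revised after each rating and handed to the next reader. They do not analyse the joint evolution of the three kinds of profile.

Item profiles create an asymmetry. If Alice reads an item before Bob, her rating affects what Bob learns from it, while his rating tells her nothing. This suggests a question that, to our knowledge, has not been posed: *which reading orders are safe for learning?*

We answer it for Bayesian item profiles. This choice is forced if the true profiles are to give correct predictions and the consumers' profile matrices have full column rank. We pair it with a likelihood step at each consumer, in place of the least-squares step of [8]. Our results are as follows.

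- We identify a condition on the distribution of routes: within any group that reads an item, each member is last with probability proportional to a fixed personal weight. Under this condition, with matching producer weights, the algorithm has a global potential and learns the true model locally (Theorem 1).

- Our main result is the converse, for routes with a strongly connected precedence graph. Every violation makes the true profiles unstable on an open set of models with three ratings (Theorem 2). With two producers and $2n+1$ ratings, it causes almost sure failure from every positive start, again on an open set of models (Theorem 3).

- We show that the true profiles remain stable under a relative violation smaller than the square root of the fraction of information that ratings retain (Theorem 4).

- We apply the criterion to common delivery mechanisms and determine when positive step-size corrections can repair a violation. For the original least-squares rule, we give an example whose mean dynamics oscillate or follow a gradient depending only on the order.

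Section 2 discusses earlier work. Sections 3 and 4 give the model, the algorithm and the theorems. Section 5 treats delivery mechanisms, Section 6 treats the least-squares rule, and Section 7 concludes. The theorems are proved in the Appendix.

## 2. RELATED WORK

The closest results come from cost sharing. A reader's expected log loss turns out to be her average marginal contribution to a cross-entropy, under a random order. When everyone reads every item, the orders satisfying our condition are those that define weighted Shapley values [9]. These values have a potential, due to Hart and Mas-Colell [7], and the potential in Theorem 1 is an application of their idea. Statistically, it is a composite likelihood [13].

Chen, Roughgarden and Valiant [4] and Gopalakrishnan, Marden and Wierman [6] prove that only generalized weighted Shapley rules guarantee a pure equilibrium in every cost sharing game. Our reduction to an inconsistent cycle is in the same spirit. Their counterexamples, however, are games without an equilibrium. In a correctly specified statistical model the true parameter is always an equilibrium, and it minimizes all the players' losses at once. We show that weighted Shapley structure is necessary for learning even within this narrow class of games.

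Up to normalization of the step, our consumer update is the online EM recursion of Titterington [18] and Cappé and Moulines [3]. Their algorithms update all parameters with one common posterior, whereas each of our consumers holds a different one.

Item vectors also travel between workers in NOMAD [19], but they persist and are revisited, while our items make a single pass. Kearns, Roth and Ryu [10] and Bateni *et al.* [1] study agents that learn from their predecessors' predictions in an acyclic network. Such networks have none of the feedback that causes our instability.

## 3. SYSTEM MODEL

### 3.1 Routes

There are finite sets $\mathcal N$ of producers, $\mathcal M$ of consumers and $\mathcal O$ of ratings, with $n=|\mathcal M|\ge2$. One item appears in each timeslot. Its producer $I$ equals $i$ with probability $\lambda_i>0$, and consumer $j$ would rate it $R_j\in\mathcal O$.

The item follows a random *route* $(j_1,\dots,j_L)$ of distinct consumers, whose length may also be random. We write $T_\ell=\{j_1,\dots,j_\ell\}$.

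**ASSUMPTION 1.** *Items are i.i.d. across timeslots. An item's route is independent of its producer, category and ratings.*

**ASSUMPTION 2.** *The precedence graph on $\mathcal M$, which has an arc $b\to j$ if $b$ reads before $j$ with positive probability, is strongly connected.*

For $j\in T$, let $w_j(T)$ be the probability that $j$ reads the item and her predecessors are exactly $T\setminus\{j\}$. Put

$$v(T)=\sum_{j\in T}w_j(T),\qquad W_j(A)=\sum_{T\supseteq A}w_j(T)\quad(j\in A).$$

Thus $v(T)$ is the probability that the first $|T|$ readers form the set $T$. The number $W_j(A)$ is the probability that all of $A$ read the item and $j$ is the last of them.

### 3.2 Latent Categories

As in [8], producer $i$ has a probability vector $p_i$ on $d$ categories. Consumer $j$ has an $|\mathcal O|\times d$ matrix $Q_j=[q^o_{j,f}]$ whose columns are probability vectors and whose rows are denoted $q_j^o$. Let $\theta$ collect these profiles. We call $\theta$ *positive* if all its entries are positive. For $y\in\mathcal O^T$, define

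$$P_i(f,y)=p_{i,f}\prod_{j\in T}q_{j,f}^{y_j},\qquad P_i(y)=\sum_fP_i(f,y).$$

The actual rating probabilities are $\tilde P_i(y)=\mathbf P(R_T=y\mid I=i)$.

**ASSUMPTION 3.** *There are positive true profiles $\tilde\theta$ with $d$ categories. Given $I=i$, the category $F$ has distribution $\tilde p_i$. Given $(I,F)$, the ratings are independent, and $R_j=o$ with probability $\tilde q^o_{j,F}$.*

This is the latent factor model of [8], with conditional independence across consumers added.

## 4. LEARNING WITH ITEM PROFILES

### 4.1 The Algorithm

An item from producer $i$ starts with the profile $t_0=p_i$. Its $\ell$-th reader $j$ predicts the rating distribution $\pi_\ell=Q_jt_{\ell-1}$ and gives a rating $r$. She then performs, in this order,

$$t_{\ell,f}=\frac{t_{\ell-1,f}\,q^r_{j,f}}{\langle t_{\ell-1},q_j^r\rangle},\qquad q^o_{j,f}\leftarrow q^o_{j,f}+\gamma\,t_{\ell,f}\,(\mathbb 1_{r=o}-q^o_{j,f}).\tag{1}$$

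The first step is Bayes' rule. The second credits the rating to each category in proportion to its posterior probability, and is a natural-gradient step on her own log loss. The producer collects the posteriors and sets

$$p_i\leftarrow p_i+\gamma\sum_{\ell=1}^L\beta(T_\ell)(t_\ell-p_i).\tag{2}$$

The weights $\beta(T)\in(0,1/n]$ are chosen by the designer.

Throughout, the initial state $\theta(1)$ is positive, and the steps $\gamma=\gamma(k)\in(0,1/2]$ are deterministic, with $\sum\gamma(k)=\infty$ and $\sum\gamma(k)^2<\infty$. All profiles then remain positive probability vectors.

We write the update as $\theta\leftarrow\theta+\gamma Y$ and its mean field as $h(\theta)=\mathbb E\,Y$. Under Assumption 3, $h(\tilde\theta)=0$ for every route distribution. Jacobians and open sets refer to the affine space in which profiles sum to one.

The *prediction error* is

$$E(\theta)=\mathbb E\sum_{\ell=1}^L\|\pi_\ell-\tilde\pi_\ell\|^2,$$

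where $\tilde\pi_\ell$ is the true distribution of the $\ell$-th rating given the route, the producer and the earlier ratings.

### 4.2 The Last-Reader Condition

Call a route distribution *Luce* if there are weights $\alpha_j>0$ such that, for every group $A$,

$$W_j(A)/\alpha_j\ \text{ is the same for all } j\in A.\tag{3}$$

Equivalently, given that all of $A$ read the item, $j$ is last among them with probability $\alpha_j/\alpha(A)$, where $\alpha(A)=\sum_{b\in A}\alpha_b$. This is Luce's choice axiom [14] for the last reader.

Möbius inversion gives $w_j(T)=\sum_{A\supseteq T}(-1)^{|A\setminus T|}W_j(A)$. Hence (3) implies that $w_j(T)/\alpha_j$ is also constant over $j\in T$, that is,

$$w_j(T)=\alpha_j\,v(T)/\alpha(T).\tag{4}$$

For any route distribution, set $c(T)=\beta(T)v(T)$ and

$$\Phi(\theta)=\sum_i\lambda_i\sum_Tc(T)\sum_{y\in\mathcal O^T}\tilde P_i(y)\log\frac{\tilde P_i(y)}{P_i(y)}\ \ge 0,$$

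omitting terms of zero weight.

### 4.3 Convergence Properties

*Luce routes are safe.*

**THEOREM 1.** *Let Assumption 1 hold and let the routes be Luce. Scale the weights so that every $\alpha_j\ge n$, and take $\beta(T)=1/\alpha(T)$.*

*(a) For any $d$ and any rating distribution, almost surely $\Phi(\theta(k))$ converges to a finite limit and every limit point of $\theta(k)$ is a zero of $h$.*

*(b) Under Assumption 3 there is a constant $K$, independent of the initial state and the steps, such that*

$$\mathbf P\big(E(\theta(k))\to0\big)\ \ge\ 1-K\Big(\Phi(\theta(1))+\sum_k\gamma(k)^2\Big).$$

*Every violation is unsafe.*

**THEOREM 2.** *Let Assumptions 1–3 hold, and suppose that the routes are not Luce. Fix any $\beta$ and any $\mathcal O$ with $|\mathcal O|\ge3$. For some $d\le2n$, there is a nonempty open set of true profiles $\tilde\theta$ for which $Dh(\tilde\theta)$ has an eigenvalue with positive real part.*

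Instability alone would still allow convergence to other profiles that predict equally well. The next theorem excludes this.

**THEOREM 3.** *In the setting of Theorem 2, suppose also that $|\mathcal N|\ge2$ and $|\mathcal O|\ge2n+1$. For some $d\le2n$, there is a nonempty open set of true profiles that are identifiable up to relabelling of categories and for which*

$$\mathbf P\big(E(\theta(k))\to0\big)=0$$

*for every positive initial state and every admissible step sequence.*

The failure occurs even if the system starts at the true profiles. Together, Theorems 1 and 3 give the characterization.

**COROLLARY 1.** *Let Assumptions 1 and 2 hold, with at least two producers. The routes are Luce if and only if some $\beta$ has the following property: for every model satisfying Assumption 3, with any $\mathcal O$ and $d$, some initial state and step sequence give $E(\theta(k))\to0$ with positive probability.*

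*Small violations harm only poorly identified models.*

Let $\mathcal I_T$ and $\mathcal I_T^{c}$ be the Fisher information at $\tilde\theta$ of $(I,R_T)$ and of $(I,F,R_T)$, respectively.

**THEOREM 4.** *Let Assumptions 1–3 hold, and suppose that $\sum_Tc(T)\mathcal I_T\succeq\iota\sum_Tc(T)\mathcal I^c_T$ for some $\iota>0$. Suppose there are $\alpha_j>0$ and $\epsilon<\sqrt\iota$ with*

$$|w_j(T)-\alpha_jc(T)|\le\epsilon\,\alpha_jc(T)\quad\text{for all } T \text{ and } j\in T.$$

*Then all eigenvalues of $Dh(\tilde\theta)$ have negative real part.*

## 5. DELIVERY MECHANISMS AND EXTENSIONS

### 5.1 Which Mechanisms Are Luce?

*Shuffled audiences.* Draw the set of readers from any distribution and order it uniformly at random. Then (3) holds with equal weights, and Theorem 1 has the producer weight the $\ell$-th posterior in proportion to $1/\ell$. In particular, the models of Theorem 3 become locally learnable when the same audiences are shuffled.

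*Forwarding between friends.* Suppose the first two readers are always friends, while some two non-friends read a common item with positive probability. Such routes are never Luce.

Indeed, if (4) holds and $v(T)>0$ with $|T|\ge2$, then $v(T\setminus\{j\})\ge w_j(T)>0$ for every $j\in T$. By induction, any two readers of a common item can be its first two readers. An example of such routes is the order of first visits of a random walk on a connected graph that is not complete.

*Independent delays.* Let $n\ge3$ consumers each read every item, after independent exponential delays with rates $\mu_j$. These routes are Luce if and only if all the rates are equal.

To see this, note that pairs force $\alpha_j\propto1/\mu_j$. For a triple $A=\{1,2,3\}$,

$$\mu_3W_3(A)=\frac{\mu_1\mu_2\mu_3}{\mu_1+\mu_2+\mu_3}\Big(\frac1{\mu_1+\mu_3}+\frac1{\mu_2+\mu_3}\Big).$$

The three expressions of this form agree only if $\mu_1=\mu_2=\mu_3$. So pairwise precedence statistics do not suffice to decide safety.

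### 5.2 Correcting the Step Sizes

Suppose that consumer $j$ knows her predecessors and multiplies her step by a fixed gain $g_j(T)\in(0,1]$. This replaces $w_j(T)$ by $g_j(T)w_j(T)$ in the consumers' mean field. Gains can restore safety exactly when

$$v(T)>0\ \text{ implies }\ w_j(T)>0\text{ for every } j\in T.\tag{5}$$

If (5) holds, take $\beta=1/n$ and $g_j(T)=\epsilon v(T)/w_j(T)$ with $\epsilon$ small. Then $g_j(T)w_j(T)=n\epsilon\,c(T)$. An identity of this form is all that the proof of Theorem 1 needs from the routes.

If (5) fails, some set $T$ has both zero and positive entries $g_j(T)w_j(T)$, whatever the gains. By Möbius inversion the reweighted array violates (3), and the proofs of Theorems 2 and 3 apply to it. The friend-to-friend routes above fail (5), so positive gains cannot repair them.

## 6. CASE STUDY: THE LEAST-SQUARES RULE

Order also matters for the rule proposed in [8]. With residuals $e^o=\mathbb 1_{r=o}-\langle t,q_j^o\rangle$, that rule performs

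$$t\leftarrow t+\eta\sum_oe^oq_j^o,\qquad q_j^o\leftarrow q_j^o+\gamma e^ot$$

simultaneously and then projects onto the simplices. The producer applies the first update to its own profile, with step $\gamma$. We hold the item step $\eta\in(0,1]$ fixed and study the projected mean ODE.

Take one producer and three consumers. Let the ratings be uniform on the six nonconstant vectors of $\{\pm1\}^3$, so that $\mathbb ER_j=0$ and $\mathbb ER_bR_j=-1/3$ for $b\ne j$. Use $d=2$. This underestimates the number of categories, which the descent theorem of [8] permits. Consider the profiles

$$p=(\tfrac12,\tfrac12),\qquad q_j^\pm=\big(\tfrac{1\pm u_j}2,\tfrac{1\mp u_j}2\big),\qquad u\in[-1,1]^3.$$

**PROPOSITION 1.** *If the route is uniform on all six ordered pairs, this family is invariant and the ODE on it is a projected gradient flow. If the route is uniform on $(1,2),(2,3),(3,1)$, the family is again invariant, but no solution converges if it starts with both a positive and a negative coordinate.*

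PROOF. Write $t=(\frac{1+s}2,\frac{1-s}2)$. The first reader $b$ changes $s=0$ to $s=\eta R_bu_b$. Her own mean increment is zero, as is the producer's.

The mean increment of the second reader $j$ stays within the family and changes $u_j$ by $\frac\gamma2\mathbb E[(R_j-su_j)s]$. With all six routes, the drift is therefore $-\frac1{216}\nabla\sum_{b<j}(1+3\eta u_bu_j)^2$. With the three cyclic routes, the drift before projection is

$$\dot u_j=-\tfrac\eta{18}\,u_{j-1}(1+3\eta u_{j-1}u_j).$$

Since the ring is odd, every $u\neq0$ has an index with $u_{j-1}\ne0$ and $u_{j-1}u_j\ge0$. Near such a point, $\dot u_j$ is bounded away from zero and unaffected by the projection. Hence only the origin can be a limit.

The origin is a hyperbolic saddle with one stable eigenvalue, and its local stable manifold is the invariant diagonal. A nonzero solution converging to it must therefore enter $(0,1]^3$ or $[-1,0)^3$. Inside these sets every $|u_j|$ decreases, so neither can be entered from outside. □

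The two route distributions in the proposition deliver items to the same audiences at the same rates.

## 7. CONCLUSIONS

Once items carry beliefs, delivery rates no longer determine whether learning succeeds. For the updates (1)–(2) and routes satisfying Assumptions 1 and 2, a guarantee for all models is available exactly when the last reader obeys Luce's axiom.

The results have limits. The guarantee of vanishing error is local. The counterexamples use rare ratings, and we give no quantitative lower bound on their residual error. We do not know the classification for binary ratings, or for the least-squares rule, where we have only an example.

# APPENDIX

## A. PROOF OF THEOREM 1

After the readers in $T$ have given ratings $y$, the item profile is $P_i(f,y)/P_i(y)$, whatever their order. Hence, for any route distribution,

$$h^o_{j,f}=\sum_{T\ni j}w_j(T)\sum_i\lambda_i\sum_{y\in\mathcal O^T}\frac{\tilde P_i(y)}{P_i(y)}P_i(f,y)(\mathbb 1_{y_j=o}-q^o_{j,f}),\tag{6a}$$

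$$h_{i,f}=\lambda_i\sum_Tc(T)\sum_{y\in\mathcal O^T}\Big(\frac{\tilde P_i(y)}{P_i(y)}-1\Big)P_i(f,y).\tag{6b}$$

In the setting of the theorem, (4) reads $w_j(T)=\alpha_jc(T)$. Let $z$ be one of the probability vectors in $\theta$. Put $\alpha_z=1$ if it is a production profile, and $\alpha_z=\alpha_j$ if it is a column of $Q_j$. Differentiating $\Phi$ shows that the component of $h$ along the entry $z_u$ is

$$-\alpha_z\,z_u\Big(\partial_{z_u}\Phi-\sum_{u'}z_{u'}\partial_{z_{u'}}\Phi\Big).$$

So $G=-\langle\nabla\Phi,h\rangle$ is a positive combination of variances. Wherever $\Phi$ is finite, $G$ is smooth and nonnegative, and it vanishes exactly where $h$ does.

**LEMMA 1.** *There is a constant $C$ such that, for all positive $\theta$ and all $\gamma\le1/2$,*

$$\mathbb E\,\Phi(\theta+\gamma Y)\le\Phi(\theta)-\gamma\min(G(\theta),1)+C\gamma^2.$$

PROOF. A step multiplies each entry of $\theta$ by a factor $1+\gamma\Delta$ with $\Delta\ge-1$. A product of $N=n+1$ such factors is at least $(1-\gamma)^N(1+\gamma\sum(1+\Delta))$.

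Apply this to each monomial $P_i(f,y)$, padding with factors that have $\Delta=0$, and sum over $f$. The updated probability satisfies

$$\frac{P_i'(y)}{P_i(y)}\ge(1-\gamma)^N\big(1+\gamma(N+Z)\big),\qquad Z=\langle\nabla\log P_i(y),Y\rangle\ge-N.$$

We have $\log(1-\gamma)\ge-\gamma-\gamma^2$, and $\log(1+x)\ge x-x^2$ for $x\ge0$. So for any $B>0$,

$$\log\frac{P_i'(y)}{P_i(y)}\ge\gamma\min(Z,B)-\gamma^2\big(N+(N+B)^2\big).\tag{7}$$

Let $\omega$ denote the current item. Give $(\omega,i,T,y)$ the mass $\nu=\mathbf P(\omega)\lambda_ic(T)\tilde P_i(y)$. This measure has finite support, does not depend on $\theta$, and satisfies $\int Z\,d\nu=G$.

Choose $B$ with $B\nu_{\min}-N\nu_{\rm tot}\ge1$, where $\nu_{\min}$ is the least positive mass and $\nu_{\rm tot}$ is the total mass. If $Z\le B$ on the whole support, then $\int\min(Z,B)\,d\nu=G$. Otherwise this integral is at least 1. Integrating (7) proves the lemma. □

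**(a)** Put $G_k=\min(G(\theta(k)),1)$. By Lemma 1 and the convergence theorem for nonnegative almost supermartingales [17], almost surely $\Phi(\theta(k))$ has a finite limit $\Phi_\infty$ and $\sum\gamma(k)G_k<\infty$. In particular, $\liminf G_k=0$.

Each such path stays in a compact sublevel set of $\Phi$, so $|G_{k+1}-G_k|\le C'\gamma(k)$ for a path-dependent $C'$. Every descent of $G_k$ from above $2\epsilon$ to below $\epsilon$ then contributes at least $\epsilon^2/C'$ to $\sum\gamma(k)G_k$. There can be only finitely many such descents, so $G_k\to0$. This proves (a).

**(b)** The zeros of $h$ with finite $\Phi$ form a semialgebraic set. Its intersection with each open face of the state space is thus a finite union of connected smooth manifolds [2]. At these points the derivative of $\Phi$ along the face vanishes, so $\Phi$ is constant on each manifold.

It follows that $\Phi$ takes finitely many values on these zeros. Let $\Phi_*$ be the least positive value, or 1 if there is none. By part (a), Lemma 1, Fatou's lemma and Markov's inequality,

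$$\mathbf P(\Phi_\infty>0)\le\Big(\Phi(\theta(1))+C\sum_k\gamma(k)^2\Big)\Big/\Phi_*.$$

If $\Phi_\infty=0$, then $P_i(y)\to\tilde P_i(y)>0$ for all $y\in\mathcal O^T$ with $v(T)>0$. Predictions are ratios of these quantities, so $E\to0$. □

## B. PROOF OF THEOREM 2

We first find a cycle of consumers along which the last-reader weights are inconsistent. We then build a model in which certain rare ratings can be detected only jointly with a neighbour on this cycle. The corresponding block of the Jacobian factors into two cyclic matrices, and the inconsistency lets us give their determinants opposite signs.

### B.1 An Inconsistent Cycle

**LEMMA 2.** *If Assumption 2 holds and (3) fails, there are distinct consumers $b_1,\dots,b_s$, with $s\ge2$ and $b_{s+1}=b_1$, and sets $A_a\supseteq\{b_a,b_{a+1}\}$ such that*

$$X=\prod_{a=1}^sW_{b_a}(A_a)\quad\text{and}\quad X'=\prod_{a=1}^sW_{b_{a+1}}(A_a)$$

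*differ. Moreover, either all the $A_a$ are pairs, or $s=2$ and $A_2$ is a pair.*

PROOF. Suppose there is no such cycle, and put $\rho(b,j)=W_j(\{b,j\})$. These rates are irreducible, and their product around each simple cycle is the same in both directions. By Kolmogorov's criterion [11], there are $\alpha_j>0$ with $\alpha_b\rho(b,j)=\alpha_j\rho(j,b)$.

Let $b,j\in A$ be distinct. If both rates between them vanish, then $W_b(A)=W_j(A)=0$. Otherwise both rates are positive, and the cycle with $A_1=A$ and $A_2=\{b,j\}$ gives $W_b(A)\rho(b,j)=W_j(A)\rho(j,b)$. In either case $W_b(A)/\alpha_b=W_j(A)/\alpha_j$. So (3) holds, a contradiction. □

### B.2 The Jacobian

Use relative coordinates $p_{i,f}=\tilde p_{i,f}(1+\phi_0(i,f))$ and $q^o_{j,f}=\tilde q^o_{j,f}(1+\phi_j(f,o))$. Regard $\phi_0=\phi_0(I,F)$ and $\phi_j=\phi_j(F,R_j)$ as random variables under the true model. Tangent vectors are those with $\mathbb E[\phi_0\mid I]=0$ and $\mathbb E[\phi_j\mid F]=0$. Put

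$$S_T=\phi_0+\sum_{j\in T}\phi_j,\qquad\psi_T=\mathbb E[S_T\mid I,R_T].$$

To first order, $\tilde P_i(y)/P_i(y)-1=-\psi_T$. In (6a) we may subtract 1 from this ratio, since $\sum_yP_i(f,y)(\mathbb 1_{y_j=o}-q^o_{j,f})=0$. The Jacobian is therefore the restriction to tangent vectors of the linear map

$$(J\phi)_j(f,o)=-\mathbf P(F=f)\sum_{T\ni j}w_j(T)\big(\mathbb E[\psi_T\mid F=f,R_j=o]-\mathbb E[\psi_T\mid F=f]\big),\tag{8a}$$

$$(J\phi)_0(i,f)=-\lambda_i\sum_Tc(T)\big(\mathbb E[\psi_T\mid I=i,F=f]-\mathbb E[\psi_T\mid I=i]\big).\tag{8b}$$

The last term in (8b) vanishes on tangent vectors. With this term included, $J$ maps the whole coordinate space into the tangent space. Every nonzero eigenvalue of $J$ is thus an eigenvalue of the Jacobian, and we may work with $J$ on the whole space.

### B.3 The Model

Traverse the cycle of Lemma 2 twice, indexing it by $a\in\mathbb Z_m$ with $m=2s\ge4$. Fix three ratings $+,-,\varnothing$. Let $o_a=+$ for $1\le a\le s$, and $o_a=-$ for $s<a\le m$. Say that *mark $a$* appears when $b_a$ gives the rating $o_a$. The $m$ marks are distinct consumer–rating pairs.

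Fix $x,\kappa\in(0,1)$ and put $\bar x=1-x$. We first define a *base model*. In each of its categories, any probability not assigned below goes to $\varnothing$.

- There is a *main category* $a$ for each $a\in\mathbb Z_m$. In it, mark $a+1$ has probability $\kappa x$ and mark $a-1$ has probability $\kappa\bar x$. If $s=2$, these are two different ratings of one consumer.
- There is a *decoy category* $(a,j)$ for each $a$ and each $j\in A_a\setminus\{b_a,b_{a+1}\}$. In it, marks $a$ and $a+1$ appear with certainty, and $j$ rates $+$.

By Lemma 2, a consumer $j$ indexing a decoy is not on the cycle, so her rating is not a mark. The same lemma gives $d=2s+2\sum_{a=1}^s(|A_a|-2)\le2n$. Every producer has the uniform profile.

Now perturb the base model by a small $\delta>0$. Give mark $a$ probability $\delta$ in main category $a$; we call these entries *rare*. Give every other zero entry probability $\delta^2$, and rescale the originally positive entries of each column so that it sums to one. The resulting profiles are positive.

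### B.4 The Rare Block

Each coordinate $z$ of $\phi$ corresponds to an event $\mathcal E_z$, either $\{I=i,F=f\}$ or $\{F=f,R_j=o\}$. Its probability has order $1$, $\delta$ or $\delta^2$. The coefficient of a coordinate $z'$ in $\psi_T$ is either zero or $\mathbf P(\mathcal E_{z'}\mid I,R_T)$. By (8),

$$|J_{zz'}|\le C\min\big(1,\ \mathbf P(\mathcal E_{z'})/\mathbf P(\mathcal E_z)\big),$$

with $C$ independent of $\delta$. The entries of $J$ are bounded rational functions of $\delta$, so they converge as $\delta\to0$. By the same bound, the limit is block triangular with respect to the three orders of magnitude. It suffices to find a positive eigenvalue in the diagonal block of the rare entries.

Write $\mathcal E_a=\{F=a,\ R_{b_a}=o_a\}$. The centering term in (8a) contributes $O(\delta)$ to this block, and $I$ is independent of $(F,R)$. The limiting $(a,e)$ entry is therefore

$$-\frac1d\sum_{T\ni b_a,b_e}w_{b_a}(T)\lim_{\delta\to0}\sum_{y\in\mathcal O^T}\mathbf P(R_T=y\mid\mathcal E_a)\,\mathbf P(\mathcal E_e\mid R_T=y).\tag{9}$$

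Given $\mathcal E_a$, with probability tending to one, the pattern $y$ consists of mark $a$, possibly marks $a\pm1$, and $\varnothing$ elsewhere. A pattern with positive probability in the base model contributes nothing, because then $\mathbf P(\mathcal E_e\mid R_T=y)=O(\delta)$. There are four cases.

1. *Only mark $a$ appears.* Main category $a+1$ produces this pattern in the base model, so the contribution is zero.

2. *Exactly marks $a$ and $a+1$ appear.* If some $j\in A_a$ lies outside $T$, the decoy $(a,j)$ produces this pattern, and the contribution is zero.

   Suppose instead that $A_a\subseteq T$. Then the pattern is impossible in the base model. A main category produces only marks of equal parity, and a decoy producing both marks also makes some other member of $A_a$ rate $+$.

   At order $\delta$, the pattern arises only through $\mathcal E_a$ and $\mathcal E_{a+1}$. Its limiting conditional probabilities given these events are $\kappa x(1+O(\kappa))$ and $\kappa\bar x(1+O(\kappa))$. The two events are equally likely, so their limiting posterior probabilities are $x+O(\kappa)$ and $\bar x+O(\kappa)$. All other $\mathcal E_e$ have limiting posterior probability zero.

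3. *Exactly marks $a-1$ and $a$ appear.* By the same argument, this contributes only if $A_{a-1}\subseteq T$. Its limiting probability given $\mathcal E_a$ is $\kappa\bar x(1+O(\kappa))$. The posterior is $x+O(\kappa)$ on $\mathcal E_{a-1}$ and $\bar x+O(\kappa)$ on $\mathcal E_a$.

4. *All three marks appear.* This has limiting conditional probability at most $\kappa^2$.

Summing over $T$ in (9) turns $w$ into $W$. The rare block thus equals $-\frac\kappa d\,(UV+O(\kappa))$, where

$$(Vu)_a=x\,u_a+\bar x\,u_{a+1},\qquad(Uu)_a=x\,W_{b_a}(A_a)\,u_a+\bar x\,W_{b_a}(A_{a-1})\,u_{a-1}.$$

Since $m$ is even,

$$\det V=x^m-\bar x^m,\qquad\det U=x^mX^2-\bar x^mX'^2.$$

At $x=1/2$, $\det V$ changes sign, while $\det U\ne0$ because $X$ and $X'$ are nonnegative and different. Choose $x$ near $1/2$ with $\det(UV)<0$.

For small $\kappa$, the matrix $UV+O(\kappa)$ also has negative determinant, and hence a negative real eigenvalue. So the rare block has a positive eigenvalue. For small $\delta$, it follows that $J$ has an eigenvalue with positive real part. Finally, $J$ depends continuously on the positive profiles $\tilde\theta$, so this property holds on an open set. □

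## C. PROOF OF THEOREM 3

We use the following special case of [16, Theorem 2.2.4], which extends a theorem of Pemantle [15].

*Let $\theta(k+1)=\theta(k)+\gamma(k)(h(\theta(k))+\varepsilon(k+1))$, where the steps are deterministic, positive and square summable, and the $\varepsilon(k)$ are bounded martingale differences. Suppose that $h$ is $C^2$ near a zero $\theta^*$, and that $Dh(\theta^*)$ has an eigenvalue with positive real part. If the conditional covariance of the noise is uniformly positive definite near $\theta^*$, then $\mathbf P(\theta(k)\to\theta^*)=0$.*

Intersect the open set of Theorem 2 with the open dense set on which:

- (G1) any $d$ rows of each $\tilde Q_j$ are linearly independent;
- (G2) the ratios $\tilde p_{2,f}/\tilde p_{1,f}$ are distinct.

**LEMMA 3.** *If $P_i(y)=\tilde P_i(y)$ for all $i$ and all $y\in\mathcal O^T$ with $v(T)>0$, then $\theta$ is a relabelling of $\tilde\theta$.*

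PROOF. This is Jennrich's argument [5, 12]. Each consumer $b$ shares a route with some other consumer $j$. Marginalizing to this pair gives, for all $i$,

$$Q_b\,\mathrm{diag}(p_i)\,Q_j^\top=\tilde Q_b\,\mathrm{diag}(\tilde p_i)\,\tilde Q_j^\top.$$

The right side has rank $d$. Hence $p_i$ is positive, and $Q_b=\tilde Q_bM_b$ and $Q_j=\tilde Q_jM_j$ for invertible matrices satisfying $M_b\,\mathrm{diag}(p_i)M_j^\top=\mathrm{diag}(\tilde p_i)$. Taking $i=1,2$ yields

$$M_b\,\mathrm{diag}(p_2/p_1)\,M_b^{-1}=\mathrm{diag}(\tilde p_2/\tilde p_1).$$

By (G2), $M_b$ is a permutation matrix up to scaling of its columns. The columns of $Q_b$ and $\tilde Q_b$ sum to one, so there is no scaling. The permutation is determined by $p_2/p_1$, so it is the same for all consumers. It then also matches every $p_i$ to $\tilde p_i$. □

**LEMMA 4.** *At $\tilde\theta$, the covariance of $Y$ is positive definite on the tangent space.*

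PROOF. Suppose a linear functional on the tangent space vanishes on $Y$ almost surely. Represent it by coefficients $\xi_{i,f}$ and $\zeta^o_{j,f}$, normalized so that $\langle\xi_i,\tilde p_i\rangle=0$ and $\sum_o\zeta^o_{j,f}\tilde q^o_{j,f}=0$.

Fix a producer $i$ and a route of positive probability, with ratings $r_1,\dots,r_L$. Put $B_\ell=\sum_{\ell'\ge\ell}\beta(T_{\ell'})>0$. The functional equals $\sum_\ell D_\ell$, where

$$D_\ell=B_\ell\langle\xi_i,t_\ell-t_{\ell-1}\rangle+\sum_ft_{\ell,f}\,\zeta^{r_\ell}_{j_\ell,f}.$$

At the true profiles, $\mathbb E[t_{\ell,f}\mathbb 1_{r_\ell=o}\mid r_1,\dots,r_{\ell-1}]=t_{\ell-1,f}\,\tilde q^o_{j_\ell,f}$. So the $D_\ell$ are martingale differences. They are orthogonal and sum to zero, so each vanishes. This holds for every rating sequence, since all have positive probability.

Take $\ell\ge2$, $j=j_\ell$ and $t=t_{\ell-1}$. Multiplying $D_\ell=0$ by $\langle t,\tilde q_j^o\rangle$, for each value $o$ of $r_\ell$, gives

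$$Ht=B_\ell\langle\xi_i,t\rangle\,\tilde Q_jt,\qquad H_{o,f}=\tilde q^o_{j,f}(B_\ell\xi_{i,f}+\zeta^o_{j,f}).\tag{10}$$

Now vary the preceding rating $r_{\ell-1}$. By (G1) and $|\mathcal O|\ge d+1$, we obtain $d+1$ values $t^{(u)}$ of $t$, any $d$ of which are independent. Up to scale they satisfy exactly one relation $\sum_u\chi_ut^{(u)}=0$, and every $\chi_u$ is nonzero.

Apply (10) to this relation. Since $\tilde Q_j$ is injective, we get $\sum_u\chi_u\langle\xi_i,t^{(u)}\rangle t^{(u)}=0$. Hence $\langle\xi_i,t^{(u)}\rangle$ does not depend on $u$. The $t^{(u)}$ are probability vectors spanning $\mathbb R^d$, so $\xi_i$ is a constant vector, and the normalization makes it zero. Then (10) gives $H=0$, so $\zeta_j=0$.

By Assumption 2, every consumer has a position $\ell\ge2$ on some route. The producer was arbitrary, so the functional is zero. □

Suppose now that $E(\theta(k))\to0$. Multiplying predictions along a route shows that $P_i(y)\to\tilde P_i(y)$ for all $y\in\mathcal O^T$ with $v(T)>0$. By Lemma 3, every limit point of $\theta(k)$ is one of the $d!$ relabellings of $\tilde\theta$. The increments tend to zero, so $\theta(k)$ converges to one of them.

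By symmetry, each relabelling is an unstable zero of $h$. The field $h$ is smooth near it, and the noise is bounded. By Lemma 4 and continuity, the noise covariance is uniformly positive definite nearby. Convergence to each relabelling therefore has probability zero. □

## D. PROOF OF THEOREM 4

Use the notation of Appendix B.2. For a nonzero tangent vector $\phi$, the two weighted Fisher forms are

$$\mathcal A=\sum_Tc(T)\,\mathbb E\psi_T^2,\qquad\mathcal B=\sum_Tc(T)\,\mathbb ES_T^2.$$

The variables $\phi_0$ and $\phi_j$, $j\in\mathcal M$, are orthogonal by conditional independence. Each consumer belongs to some $T$ with $c(T)>0$, so $\mathcal B>0$. Define the positive definite form

$$\mathcal V(\phi)=\tfrac12\sum_{i,f}\tilde p_{i,f}\,\phi_0(i,f)^2+\tfrac12\sum_j\alpha_j^{-1}\sum_{f,o}\tilde q^o_{j,f}\,\phi_j(f,o)^2.$$

Write $w_j(T)=\alpha_jc(T)(1+\epsilon_{j,T})$ with $|\epsilon_{j,T}|\le\epsilon$. Along $\dot\phi=J\phi$, equations (8) give

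$$\dot{\mathcal V}=-\sum_Tc(T)\,\mathbb E\Big[\psi_T\Big(S_T+\sum_{j\in T}\epsilon_{j,T}\phi_j\Big)\Big].$$

We have $\mathbb E[\psi_TS_T]=\mathbb E\psi_T^2$. Orthogonality gives $\mathbb E(\sum_{j\in T}\epsilon_{j,T}\phi_j)^2\le\epsilon^2\,\mathbb ES_T^2$. By the Cauchy–Schwarz inequality and $\mathcal A\ge\iota\mathcal B$,

$$\dot{\mathcal V}\le-\mathcal A+\epsilon\sqrt{\mathcal A\mathcal B}\le-\big(1-\epsilon/\sqrt\iota\big)\mathcal A<0.$$

Thus $\mathcal V$ is a strict quadratic Lyapunov function for the linearized system, and all its eigenvalues have negative real part. □
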